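# Irreducibility and Identification of Recurrent Sigmoid Networks with Nonzero Principal Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks $\dot x=-Ax+W\sigma(x)+b$ of $n$ logistic neurons with positive decay rates are studied under the condition that no principal minor of $W$ vanishes. Consider any trajectory on which no neuron is constant and no two neurons agree up to sign. Its $2n$ potentials and activities are shown to be algebraically independent, and its potentials satisfy no nontrivial closed-form relation. If the network is also strongly connected, then no nonconstant closed-form readout of this trajectory can be generated by a cascade of linear differential equations, algebraic differential equations of order below $2n$, and closed-form systems with fewer than $n$ states. An arbitrarily short exact record of such a readout, itself unknown, determines the weights, biases, decay rates and hidden state. Uniqueness holds up to permutations and signs, among networks with at most $n$ neurons that obey the same minor condition.

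## 1 Introduction

Recurrent networks of sigmoidal units serve as models of neural circuits and as approximators of dynamical systems. In continuous time their standard form [3, 10] is
$$\dot x=-Ax+W\sigma(x)+b,\qquad y=h(x). \tag{1}$$
Here $x\in\mathbb R^n$ holds the potentials, $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_j>0$, and the activities $\sigma(x_j)=1/(1+e^{-x_j})$ form the vector $\sigma(x)$. Often only one scalar record $y(t)$, $t\in[0,T]$, is available, and even the readout $h$ is unknown. Does the record determine the network? Could a simpler system have produced it?

Tyukin, van Leeuwen and Prokhorov [19] observed that a sum of sigmoids of time is the output of uncoupled logistic equations, and they built an adaptive scheme on this fact. The scheme makes the tracking error small, but they could not conclude that the estimates approach the true parameters. They proposed carrying the approach over to Cohen–Grossberg networks, of which (1) is the additive case. They also raised the question of when a fit along one curve controls a function of several variables.

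The classical uniqueness theorems need much more data than one record. For feedforward networks they use the function on an open set [7, 18] or at generic sample points [9]. For recurrent networks, Albertini and Sontag [1] use the whole input–output map, with linear outputs and with inputs reaching every neuron. A single record may lie on a limit cycle, about which an argument valid for almost every state says nothing. An unknown nonlinear readout adds a second difficulty, since it might conceal a change of coordinates between different networks.

Whether something simpler can produce the record is a question of irreducibility in Painlevé's sense. Irreducibility is known for the first Painlevé equation [14, 20], for generic polynomial equations of high enough degree [5, 11], and for planar Lotka–Volterra systems outside exceptional parameters [6]. These results do not cover (1).

We answer both questions for an explicit class of networks of arbitrary size, on every trajectory without constant or duplicated neurons. The starting point is the logistic substitution of [19]. Applied to (1), it gives a polynomial system in which the biases become first integrals. The main step shows that the algebraic closure of any one trajectory contains equilibria belonging to other biases, including saturated ones, where the dynamics can be analyzed.

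Several tools are borrowed. Besides the theorems of Ax [2] and Rosenlicht [17], we use the local study of invariant varieties at nonresonant equilibria, as in [4, 11]. The passage to many copies of a solution is standard in model theory; see [8]. Our treatment of exponentials by differential forms follows [2, 12, 15].

Section 2 fixes the assumptions. Section 3 states the independence and irreducibility theorems, and Section 4 applies them to identification. Sections 5 to 7 contain a discussion, examples and conclusions. The proofs are in the Appendix.

## 2 Problem Formulation

Put $u=x-A^{-1}b$ and $s=\sigma(x)$. Then (1) becomes the system of coupled logistic equations
$$\dot u=v,\qquad \dot s_j=s_j(1-s_j)v_j,\qquad\text{where } v=Ws-Au. \tag{2}$$
Along a given solution, neuron $j$ is *constant* if $s_j$ is constant. Two distinct nonconstant neurons are *twins* if $s_i\equiv s_j$ or $s_i\equiv1-s_j$. For real solutions of (1) this means $x_i\equiv\pm x_j$. We draw an edge $j\to i$ when $w_{ij}\ne0$, and call $j$ an *ancestor* of $i$ if a directed path leads from $j$ to $i$.

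**Assumption 1.** All principal minors of $W$ are nonzero.

**Assumption 2.** The solution $x(t)$ has no constant neurons and no twins.

**Assumption 3.** The graph of the network is strongly connected.

Assumption 2 removes evident redundancy: a constant neuron can be absorbed into the biases, and twins can be merged.

A function $H(\xi)$, holomorphic near a point, is *closed-form* there if it belongs to a finite list $\phi=(\phi_1,\dots,\phi_q)$ of holomorphic functions satisfying
$$P_k(\xi,\phi,e^{\phi})=0,\qquad k=1,\dots,q. \tag{3}$$
Here the $P_k$ are complex polynomials, and the Jacobian of the left-hand sides with respect to $\phi$ is nonzero at the point. These are the exponentially algebraic functions; see [12]. They include the elementary functions at their regular points. The class is closed under arithmetic, composition and the solution of nondegenerate implicit equations. In particular, it contains feedforward networks of any depth with sigmoid, tanh, softplus or softmax units.

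Functions of time are extended to a disc in the complex $t$-plane, which may be replaced by a smaller disc at will. A *signal field* is a field of meromorphic functions of $t$ that contains $\mathbb C$ and is closed under differentiation. It represents a stock of signals regarded as known. Our task is to find out how the state of (1) can be related to such a stock.

## 3 Independence in Coupled Logistic Equations

**Theorem 1.** *Let Assumption 1 hold, and take any real or complex solution of (2). For every set of nonconstant neurons containing no pair of twins, the corresponding functions $u_j,s_j$ are algebraically independent over $\mathbb C$.*

**Remark 1.** Suppose that Assumptions 1 and 3 hold, and that the nonzero weights satisfy no nontrivial linear relation with coefficients $0,\pm1$. Then every nonequilibrium solution satisfies Assumption 2, whatever $A$ and $b$ are. On a strongly connected wiring diagram with self-connections, these conditions exclude only finitely many hypersurfaces of weights.

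Call a solution *free over* a signal field $F$ if the $2n$ functions $x_j,\sigma(x_j)$ are algebraically independent over $F$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $F$ be any signal field.*

*(a) If the solution is not free over $F$, then some neuron and all its ancestors have potentials and activities algebraic over $F$.*

*(b) Suppose the solution is free over $F$. Let $f\in F^m$ be holomorphic at $t_0$, and let $H$ be closed-form at $(x(t_0),f(t_0))$. If $H(x(t),f(t))\equiv0$, then $H(\xi,f(t))=0$ for all $(\xi,t)$ near $(x(t_0),t_0)$.*

Under Assumption 3 this is an all-or-nothing law. Any family of signals, taken with its derivatives, either determines the entire state algebraically or imposes no closed-form constraint on it.

**Remark 2.** Take $F=\mathbb C$. Under Assumptions 1 and 2, two closed-form functions of $n$ variables that agree along an arc of the trajectory agree in a neighbourhood of it. For exact fitting, the network thus supplies curves of the kind sought in Section 5 of [19].

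To describe simpler systems, call a function $\eta$ an *admissible stage* over $F$ if it is one of the following:

1. The output of a system $\dot\zeta=G(\zeta,f)$, $\eta=H(\zeta,f)$, with closed-form $G,H$, inputs $f\in F^m$, and $0\le\dim\zeta<n$.
2. A solution of a nontrivial polynomial differential equation over $F$ of order less than $2n$.
3. A solution of a nontrivial linear differential equation over $F$, of any order.

An *admissible cascade* adjoins finitely many such functions in succession, each with its derivatives and each admissible over the field already obtained. Its *outputs* are the elements of the last field.

**Theorem 3.** *Let Assumptions 1–3 hold. If the solution is free over $F$, it remains free after any admissible cascade. In particular, if $h$ is closed-form and nonconstant, then $h(x(t))$ is not an output of any admissible cascade starting from $\mathbb C$.*

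The bounds $n$ and $2n$ are sharp, as (1) and (2) show. The size of $G$ and $H$ in a stage of type 1 is unrestricted. Hence no neural differential equation with closed-form units and fewer than $n$ states reproduces the record, even on a limit cycle.

## 4 Parameter Identification

Following [19], we compare the *reference* network (1) with a *tracking* network
$$\dot{\hat x}=-\hat A\hat x+\hat W\sigma(\hat x)+\hat b,\qquad \hat x\in\mathbb R^{m},$$
which also has positive decay rates.

**Theorem 4.** *Let the reference network satisfy Assumptions 1–3, and let $h$ be closed-form and nonconstant. Let the tracking network satisfy Assumption 1, with any size and any initial state. Suppose that on some time interval $h(x(t))$ is an output of an admissible cascade starting from $\mathbb C(\hat x,\sigma(\hat x))$.*

*Then each $x_j$ coincides up to sign with a coordinate of $\hat x$, and $m\ge n$. If $m=n$, there is a signed permutation matrix $\Pi$ such that*
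$$\hat x=\Pi x,\quad \hat A=\Pi A\Pi^{-1},\quad \hat W=\Pi W\Pi^{-1},\quad \hat b+\tfrac12\hat W\mathbf 1=\Pi\big(b+\tfrac12W\mathbf 1\big), \tag{4}$$
*where $\mathbf 1=(1,\dots,1)^T$. If, in addition, the output is $\hat h(\hat x(t))$ with $\hat h$ closed-form, then $\hat h\circ\Pi=h$ near the observed arc.*

**Remark 3.** The reference signal may also pass through an unknown linear sensor. If the record $g$ satisfies $P(d/dt)g=Q(d/dt)y$ for polynomials $P$ and $Q\ne0$, then $y$ is a stage of type 3 over $g$. Theorem 4 therefore applies to any admissible cascade that reproduces $g$.

**Corollary.** *Take a reference record $y$ on $[0,T]$ as in Theorem 4. Let $\hat h(\xi,c)$ be jointly continuous and everywhere closed-form in $\xi\in\mathbb R^n$. Suppose a learning rule produces estimates $(\hat A,\hat W,\hat b,\hat x(0),c)$ in a compact set of $n$-neuron networks satisfying Assumption 1, and that $\int_0^T(\hat h(\hat x,c)-y)^2dt\to0$. Then $(\hat A,\hat W,\hat b,\hat x(0))$ approaches the finite set given by (4).*

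## 5 Discussion

A sum of sigmoids of time is generated by first-order equations, and this makes the construction in [19] possible. By Theorem 3, under Assumptions 1–3 no such decomposition of (1) exists. The same property yields identifiability: a readout made of admissible stages cannot imitate the missing part of a network.

The results extend to tanh units, since $\tanh x=2\sigma(2x)-1$. Their limits are as follows. Assumption 1 excludes zero self-connections and low-rank weight matrices. Positive decay is essential to the proof, so the decay-free systems written down in [19] are not covered. Finally, the theorems concern exact equality. They do not preclude good approximate models of low dimension, and they give neither a convergence rate nor an efficient algorithm.

## 6 Examples

### 6.1 Example 1

Let $a_1=a_2=1$, $W=\begin{pmatrix}5&-2\\2&5\end{pmatrix}$ and $b=-\frac12W\mathbf 1$. Solutions are bounded, and the origin is an unstable focus.

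At any equilibrium $|x_j|\le3.5$, so $x_j=\rho_j(\sigma(x_j)-\frac12)$ with $\rho_j\in[4,8]$. Since $(\rho_1-5)(\rho_2-5)+4>0$, the origin is the only equilibrium. The Poincaré–Bendixson theorem then gives a periodic orbit. Direct substitution excludes constant neurons and twins on nonequilibrium solutions.

Hence no arc of this orbit lies on a closed-form curve, and $x_1(t)$ satisfies no algebraic differential equation of order below four. Any nonconstant closed-form readout along an arc determines all eight parameters, up to (4), among two-neuron networks satisfying Assumption 1.

### 6.2 Example 2

Assumption 1 cannot simply be dropped. For $a_1=a_2=1$, $b=0$ and $W=\begin{pmatrix}1&1\\2&2\end{pmatrix}$, there are nonconstant solutions with $x_2=2x_1$, although Assumptions 2 and 3 hold.

Nor can "closed-form" be replaced by "analytic". Wherever $\dot{\hat x}_1\ne0$, every analytic signal is locally an analytic function of $\hat x_1$.

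## 7 Conclusion

The logistic substitution turns a recurrent network into a polynomial system whose algebraic relations can be determined completely when the principal minors of $W$ are nonzero. For strongly connected networks of this kind, every trajectory without constant neurons or twins is irreducible. An unknown nonconstant closed-form readout of it identifies the network within that class, among networks of no greater size. Whether invertibility of $W$ alone suffices remains open.

## 8 Appendix

We use the following two results.

**Ax's theorem** [2]. *If $f_1,\dots,f_r$ are holomorphic on a connected complex manifold and $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(f,e^f)\ge r+\operatorname{rank}df$.*

**Rosenlicht's lemma** [17, Proposition 4]. *Let $K\subset K'$ be fields of characteristic zero, and let finitely many $\gamma_l\in K$ be $\mathbb Q$-linearly independent. If $\sum\gamma_l\,dg_l/g_l=dw$ in the module of differentials $\Omega_{K'/K}$, then $w$ and all $g_l$ are algebraic over $K$.*

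Let $V$ be the vector field (2) on $X=\mathbb C^{2n}$. Put $D_j=s_j(1-s_j)$ and $D=\operatorname{diag}(D_j)$. In the coordinates $(s,v)$ the system reads
$$\dot s=Dv,\qquad \dot v=J(s)v,\qquad J=WD-A.$$
The set $E=\{v=0\}$ consists of equilibria and is parameterized by $s$. Its points with $s\in\{0,1\}^n$ are called *vertices*. Near a vertex $J$ is close to $-A$, so solutions starting there converge to nearby points of $E$. The functions
$$\epsilon_j=\frac{s_j}{1-s_j}\,e^{-u_j}:X\to\mathbb P^1$$
are first integrals. Deleting the constant neurons from a solution leaves, after a shift of $u$, a solution for a principal submatrix of $W$. Assumption 1 is in force throughout.

In Lemmas 1–3 we fix a complex solution without constant neurons. Its Zariski closure $Z\subset X$ is irreducible and invariant; put $N=\dim Z$. Let $L\subset\mathbb C^n$ be the smallest subspace defined over $\mathbb Q$ that contains all $v(t)$, and put $r=\dim L$. Choose $\xi$ with $s(0)=\sigma(\xi)$, so that $s(t)=\sigma(\xi+u(t)-u(0))$.

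**Lemma 1.** *The generic rank $\rho$ of $\epsilon|_Z$ satisfies $r\le\rho<N$.*

*Lemma 1 proof.* The forms $d\log\epsilon_j$ are rational. Hence the trajectory passes through a smooth point of $Z$ where the rank is $\rho$. The level set of $\epsilon$ in $Z$ is there a manifold of dimension $N-\rho$ containing an arc of the trajectory, so $\rho<N$. On this manifold $s_j/(1-s_j)$ is a constant multiple of $e^{u_j}$. Thus $u$ is an immersion, and $r$ of its components are $\mathbb Q$-independent modulo constants. Ax's theorem gives $N\ge r+(N-\rho)$. ∎

**Lemma 2.** *$Z$ contains every point of $E$ with $s=\sigma(\xi+\ell)$, $\ell\in L$. In particular, $Z$ contains a vertex.*

*Lemma 2 proof.* The second claim follows from the first by letting $\ell\to\infty$ along a real vector of $L$ with no zero coordinate. We prove the first by induction on $n$, in four steps.

*Step 1: $Z$ has a point where some $s_j=0$.* Let $\bar Z$ be the closure of $Z$ in $\mathbb C^n_u\times(\mathbb P^1)^n_s$. Since $u(Z)\subset u(0)+L$ and $N>r$, some fibre of $u|_Z$ contains a curve. Some $s_j$ is nonconstant on this curve and so vanishes at a point of its completion. Hence $\bar Z\cap\{s_j=0\}$ has a component $\Delta$ of dimension $N-1$. Let $Q$ be the set of $l$ with $s_l\equiv\infty$ on $\Delta$. It suffices to show that $Q$ is empty.

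Work on the normalization of $\bar Z$, at a general point of a divisor above $\Delta$. As local coordinates take a root $\tau$ of $s_j$ that defines the divisor, together with $N-1$ of the functions $u_1,\dots,u_n$ and $s_l$, $l\notin Q$.

Suppose $Q\ne\emptyset$, and let $m>0$ be the largest pole order of the $s_l$. Then $\tau^mv$ is holomorphic. By (2), $\tau^mV$ is a holomorphic vector field tangent to $\{\tau=0\}$. For $l\in Q$ it follows that
$$\tau^m\,Vs_l/s_l=\tau^m(1-s_l)v_l$$
is holomorphic, so $v_l$ has pole order less than $m$. But $W_{QQ}s_Q-v_Q$ is holomorphic and $W_{QQ}$ is invertible. Thus all $s_l$ have pole order less than $m$, a contradiction.

*Step 2: a maximally saturated point.* Choose $p\in Z$ for which $C=\{j:s_j(p)\in\{0,1\}\}$ is maximal, and let $R$ be its complement. By Step 1, $C\neq\emptyset$. We claim that
$$v_R=0\quad\text{on}\quad Z\cap\{s_C=s_C(p)\}. \tag{5}$$
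Take a solution in this invariant set, with Zariski closure $Z'\subset Z$. Let $M\subset R$ be its set of nonconstant neurons, and suppose $M\ne\emptyset$.

Since $|M|<n$, the induction hypothesis puts a vertex in the Zariski closure of the $M$-part of this solution. The projection of $Z'$ is constructible and Zariski dense in that closure, hence dense in the usual topology. So $Z'$ has points whose $M$-parts are arbitrarily close to the vertex.

Start the flow at such a point. Then $s_M$ converges to a value near the vertex, the other $s_j$ are constant, and $u$ converges because $\dot u=-Au+Ws$. The limits are points of $Z'\cap E$, and they accumulate at a point with $s_j\in\{0,1\}$ for all $j\in C\cup M$. This contradicts maximality.

Hence $M=\emptyset$. Maximality also gives $D_j\ne0$ for $j\in R$, and (5) follows. The solution through $p$ has constant $s$, so we may replace $p$ by its limit and assume $p\in E$.

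*Step 3: every solution in $Z$ that starts near $p$ accumulates on $E$.* Let $\Sigma$ be the analytic set of all $s$ with $s_C=s_C(p)$ and
$$\frac{s_j}{1-s_j}=\epsilon_j(p)\exp\big((A^{-1}Ws)_j\big),\qquad j\in R.$$
The point $s(p)$ is isolated in $\Sigma$. Indeed, along a nonconstant arc in $\Sigma$, the functions $f_j=\log(s_j/(1-s_j))$, $j\in R$, would be rational in $e^f$. The transcendence degree of $\mathbb C(f,e^f)$ would then be at most the $\mathbb Q$-rank of $f$ modulo constants, contrary to Ax's theorem. Fix $\delta>0$ so that $\Sigma$ misses the sphere $|s-s(p)|=\delta$.

Follow solutions along rays $|\arg t|\le\pi/4$ in complex time. As long as $|s-s(p)|\le\delta$, the stable equation $\dot u=-Au+Ws$ keeps $u$ uniformly bounded. Suppose that solutions in $Z$ starting arbitrarily near $p$ reach the sphere. Their first hitting points accumulate at some $q\in Z$ with $\epsilon(q)=\epsilon(p)$. Then $s_C(q)=s_C(p)$, so $v_R(q)=0$ by (5). Hence $s(q)\in\Sigma$, which is impossible.

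Every solution in $Z$ starting close enough to $p$ is therefore holomorphic and bounded in the sector. Cauchy's estimate gives $v=\dot u\to0$ as $t\to+\infty$. So the solution accumulates at a point of $Z\cap E$ with the same value of $\epsilon$.

*Step 4.* Let $E^\circ$ be the part of $E$ where no $s_j$ is $0$ or $1$. By Step 3 and Lemma 1, $\epsilon(Z\cap E^\circ)$ contains a complex manifold of dimension $r$. Hence $\dim(Z\cap E^\circ)\ge r$. On the other hand, the coordinates $s_j/(1-s_j)$ place $Z\cap E^\circ$ in $\exp(\xi+L)$, an irreducible subvariety of $(\mathbb C^*)^n$ of dimension $r$. Being closed in $E^\circ$, the set $Z\cap E^\circ$ contains all points of $E^\circ$ over this subvariety. ∎

**Lemma 3.** *The neurons fall into exactly $r$ classes of twins, some of which may be single neurons. Let $S$ be the $n\times r$ signed incidence matrix of the classes. Then $AS=S\bar A$ and $WS=S\bar W$, where $\bar A$ is diagonal and $\bar W$ satisfies Assumption 1. After a shift of $u$, representatives of the classes solve (2) for $(\bar A,\bar W)$, and their subspace $L$ is $\mathbb C^r$.*

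*Lemma 3 proof.* Put $\varphi_j(\ell)=\sigma(\xi_j+\ell_j)$ for $\ell\in L$. If $d^TL=0$, then $d^Tu$ is constant on $Z$. On $E$ we have $u=A^{-1}Ws$, so Lemma 2 gives
$$d^TA^{-1}W\varphi=\text{const}. \tag{6}$$
Since $W$ is invertible, the $\varphi_j$ span at most $r$ dimensions modulo constants.

Choose $r$ of the $\ell_k$ as coordinates on $L$, and take these neurons as representatives. Their $\varphi_k$ depend on separate variables, so they form a basis of the span. Every other $\varphi_j$ then has zero mixed derivatives. This forces $\ell_j$ to be a multiple of one $\ell_k$, and $\varphi_j$ to be an affine function of $\varphi_k$. Both functions omit exactly the values $0$ and $1$, so $\varphi_j$ equals $\varphi_k$ or $1-\varphi_k$.

Marking representatives by bars, we obtain $\dot s=S\dot{\bar s}$, $v=S\bar v$ and $L=\operatorname{im}S$. By (6), $A^{-1}WS=SG$ for some matrix $G$. Differentiating $v=Ws-Au$ gives
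$$A^{-1}S\dot{\bar v}=S(G\dot{\bar s}-\bar v).$$
Thus twins $j,k$ satisfy $(a_j^{-1}-a_k^{-1})\dot v_k=0$. If $v_k$ were constant, it would be zero because $Z$ meets $E$. Hence $a_j=a_k$, and we may take $\bar W=\bar AG$.

Finally, let $Q$ be a set of classes with union $P$. Then $W_{PP}S_{PQ}=S_{PQ}\bar W_{QQ}$. The left side is injective, so $\bar W_{QQ}$ is invertible. ∎

**Lemma 4.** *The following hold for $J(s)$, and likewise for its principal submatrices.*

*(a) The eigenvalues, as functions of $s$, are algebraically independent over $\mathbb C$.*

*(b) For each $a$, near $s=0$, the function $\det(J+a)$ is a unit times $\prod_{i:\,a_i=a}s_i$.*

*(c) Let $w$ be a vector, and let $M$ consist of its support and all neurons reachable from it. For $s$ outside a proper algebraic set, the vectors $J^kw$ span the coordinate subspace $\mathbb C^M$.*

*Lemma 4 proof.* (a) In graded lexicographic order, the $k$th coefficient of the characteristic polynomial has leading monomial $D_1\cdots D_k$. These monomials are multiplicatively independent, so the coefficients are algebraically independent.

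(b) Let $P=\{i:a_i=a\}$, and factor $D_i$ out of column $i$ for each $i\in P$. At $s=0$ the remaining determinant is $\det W_{PP}\prod_{l\notin P}(a-a_l)\ne0$.

(c) Restrict $J$ to the invariant subspace $\mathbb C^M$. Write $(\lambda-J)^{-1}w=(\nu_j/\chi)_j$, with $\chi$ the characteristic polynomial. By Cramer's rule, $\nu_j$ does not involve $D_j$. Also $\nu_j\ne0$: if $j$ is at distance $k$ from the support of $w$, the shortest paths contribute distinct monomials to $(J^kw)_j$.

A common factor of $\chi$ and all $\nu_j$ therefore lies in $\mathbb C[\lambda]$. It divides the coefficient $\pm\det W_{MM}$ of $\prod_{j\in M}D_j$ in $\chi$, so it is constant. By Gauss's lemma, $\chi$ is the least common denominator over $\mathbb C(D)$, that is, the minimal polynomial of $w$. ∎

*Theorem 1 proof.* After deleting constant neurons and applying Lemma 3, we may assume $L=\mathbb C^n$. Then $Z\supset E$, and $\epsilon|_Z$ has generic rank $n$. We must show $Z=X$.

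*Step 1: branches of $Z$ along $E$.* Take a small ball $B$ about $s=0$ on which $\|J+A\|\le\frac12\min a_j$ and $\epsilon|_E$ is biholomorphic. Near this part of $E$, the map $\theta=(\epsilon|_E)^{-1}\circ\epsilon$ is a first integral equal to $s$ on $E$, and $(\theta,v)$ are coordinates.

A *resonance* is a relation $\lambda_j=\alpha\cdot\lambda$ among the eigenvalues, where $\alpha\in\mathbb N^n$ is not the unit vector $\mathbf e_j$. Only finitely many $\alpha$ are possible on $B$. By Lemma 4(a), the nonresonant points form the complement $B'$ in $B$ of a proper algebraic set. On $\{s_i=0\}$ the eigenvalues are $-a_i$, with eigenvector $\mathbf e_i$, and $n-1$ algebraically independent ones. So $B'$ also contains the general points of $B\cap\{s_i=0\}$.

Near a point of $E$ over $B'$ there are holomorphic Poincaré coordinates $(\theta,z)$ with
$$\dot z_j=\lambda_j(\theta)z_j,\qquad z_j=p_j(\theta)v+O(|v|^2), \tag{7}$$
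where $p_j$ is a left eigenvector of $J(\theta)$. To construct $z_j$, solve (7) by a polynomial in $v$ up to a high order, as nonresonance permits. Then take the limit of $e^{-\lambda_jt}$ times this polynomial along the flow, which converges uniformly.

Within a level set of $\theta$, an invariant manifold tangent at $z=0$ to a coordinate subspace coincides with it. Indeed, any monomial in its graph would give a resonance.

Let a polynomial $f=\sum f_\alpha(\theta)z^\alpha$ vanish on $Z$. Since $\theta|_Z$ is generically a submersion, a dense set of points of $Z$ has $\mathbb Q$-independent $\lambda_j(\theta)$ and has $f_\alpha(\theta)\ne0$ whenever $f_\alpha\not\equiv0$. At such a point,
$$\sum_\alpha f_\alpha(\theta)z^\alpha e^{(\alpha\cdot\lambda)t}=0\qquad(t\ge0).$$
The exponents are distinct and their real parts tend to $-\infty$, so every term vanishes. Thus $Z$ is locally defined by monomials in $z$. Its branches are manifolds $Z_I=\{z_j=0,\ j\notin I\}$ of dimension $N$.

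To a branch attach the $J(\theta)$-invariant space $U=\{v:p_j(\theta)v=0,\ j\notin I\}$. The pairs $(\theta,U)$ form a finite covering of $B'$. Fix one connected component of it.

*Step 2: propagation along edges.* Let $\theta^0\in B'$ be a general point of $\{s_i=0\}$, and suppose $\mathbf e_i\in U$ for some $U$ over $\theta^0$ in our component. Let $M_i$ consist of $i$ and all neurons reachable from it. We claim $\mathbb C^{M_i}\subset U$.

The line $\Lambda=\{s=\theta^0,\ v=\zeta\mathbf e_i\}$ is invariant, with $\dot\zeta=-a_i\zeta$. It is therefore a coordinate axis of (7) and lies locally in $Z_I$. Along $\Lambda$, the Lie derivative $\mathcal L$ of $V$ acts by
$$\mathcal L\,ds_i=\zeta\,ds_i,\qquad \mathcal L\,dv=J\,dv+\zeta\,W\mathbf e_i\,ds_i.$$
Fix $j\notin I$, and put $c=p_jW\mathbf e_i$. The form $\psi=p_j\,dv-\eta(\zeta)\,ds_i$ satisfies $\mathcal L\psi=\lambda_j\psi$ precisely when $a_i\zeta\eta'+\lambda_j\eta=\zeta\eta-c\zeta$. This equation has the entire solution
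$$\eta(\zeta)=-c\sum_{m\ge1}\frac{\zeta^m}{(\lambda_j+a_i)(\lambda_j+2a_i)\cdots(\lambda_j+ma_i)}. \tag{8}$$
The denominators are nonzero by nonresonance.

Along $\Lambda$, the form $dz_j$ satisfies the same equation as $\psi$ and agrees with it at $\zeta=0$. If their difference had a lowest term of order $m\ge1$, then $\lambda_j+ma_i$ would be zero or an eigenvalue of $J$. Either case is a resonance. Hence $dz_j=\psi$ along $\Lambda$.

Now freeze the $p_l$ at $\theta^0$. The $N$ functions $s$ and $p_lv$, $l\in I$, are coordinates on $Z_I$. Since $Z$ is algebraic of dimension $N$, the function $p_jv$ on $Z_I$ is algebraic in these coordinates. Its derivative with respect to $s_i$, restricted to $\Lambda$, equals $\eta$, because $dz_j$ vanishes on $Z_I$. So $\eta$ is algebraic and entire, hence a polynomial. By (8), $c=0$.

As $j\notin I$ was arbitrary, $W\mathbf e_i\in U$. Lemma 4(c), applied to $J$ acting modulo $\mathbf e_i$, gives the claim. The space $\mathbb C^{M_i}$ is invariant under every $J(\theta)$, and the eigenvalues are simple on $B'$. The inclusion therefore persists on the whole connected component.

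*Step 3.* Let $M$ be the largest set, possibly empty, that is closed under outgoing edges and has $\mathbb C^M\subset U$ on our component. Suppose $U\ne\mathbb C^M$, and put
$$\Psi(\theta)=\prod_{U}\prod_{a}\det\big((J(\theta)+a)\,\big|\,U/\mathbb C^M\big).$$
Here $U$ runs over the sheets of the component above $\theta$, and $a$ over the distinct decay rates. The function $\Psi$ is holomorphic and bounded on $B'$, so it extends to $B$. Since $J(0)=-A$, we have $\Psi(0)=0$.

The analogous product for $\mathbb C^n/U$ also extends. By Lemma 4(b), the two multiply near $0$ to a unit times a power of $\prod_{i\notin M}\theta_i$. Hence $\Psi$ vanishes on $\{\theta_i=0\}$ for some $i\notin M$. At a general point of that hyperplane, the only eigenvalue of the form $-a$ belongs to $\mathbf e_i$. So $\mathbf e_i\in U$ for some sheet, and Step 2 enlarges $M$, a contradiction.

Thus $U=\mathbb C^M$. By Step 1, the invariant space $\{v_j=0,\ j\notin M\}$ coincides locally with the branch $Z_I$, so it equals $Z$. No neuron is constant, so $M$ contains all neurons and $Z=X$. ∎

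*Remark 1 proof.* Delete the constant neurons. If $i,j$ are twins, then rows $i$ and $j$ of $WS$ agree up to sign, by Lemma 3. In the column of their own class, this is a relation with coefficients $0,\pm1$ that involves $w_{ii}\ne0$. So there are no twins.

If neuron $i$ is constant, then so is $\sum_jw_{ij}s_j$. By Theorem 1, every $j$ with $w_{ij}\ne0$ is constant. Strong connectivity makes all neurons constant. ∎

**Lemma 5.** *Let the solution be free over $F$, and put $K=F(u,s)$. Let $\partial_j=\partial/\partial u_j+D_j\,\partial/\partial s_j$ act on $K$, trivially on $F$. Let $K'\supset K$ be a signal field containing holomorphic functions $\phi_1,\dots,\phi_q$ and their exponentials. Then each $\partial_j$ extends to a derivation of $K'$ with $\partial_je^{\phi_k}=e^{\phi_k}\partial_j\phi_k$.*

*Lemma 5 proof.* Put $\omega_k=de^{\phi_k}/e^{\phi_k}-d\phi_k\in\Omega_{K'/F}$. We must extend the linear functional $\partial_j$ from $K'\otimes\Omega_{K/F}$ so that it kills all $\omega_k$. This is possible if $\partial_j$ kills every combination $\omega=\sum c_k\omega_k$ whose image in $\Omega_{K'/K}$ is zero.

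The operator $f\,dg\mapsto\dot f\,dg+f\,d\dot g$ acts on $\Omega_{K'/K}$ and kills each $\omega_k$. The space of such vectors $c$ is therefore closed under $d/dt$, so its reduced echelon basis is constant. We may thus assume $c\in\mathbb C^q$. Expanding the $c_k$ in a basis $\gamma_l$ of the additive group they generate gives
$$\omega=\sum_l\gamma_l\,dg_l/g_l-dw,$$
where the $g_l$ are Laurent monomials in the $e^{\phi_k}$ and $w=\sum c_k\phi_k$. By Rosenlicht's lemma, $g_l$ and $w$ lie in the algebraic closure $\bar K$.

For a derivation $\delta$ of $\bar K$, write $\omega(\delta)=\sum\gamma_l\,\delta g_l/g_l-\delta w$. Then $\omega(d/dt)=0$. Let $V$ act on $K$ trivially on $F$. It commutes with $d/dt$, so $\frac d{dt}\omega(V)=V\omega(d/dt)=0$. Hence $\omega(V)\in\mathbb C$.

Let $\mathcal O$ be the ring of holomorphic germs in $\theta$ at a point of $B'$. Let $\Bbbk$ be an algebraically closed field containing the domain $F\otimes_{\mathbb C}\mathcal O$. Expansion in the coordinates (7) embeds $K$ in the field of Hahn series $\sum\kappa_\alpha z^\alpha$ over $\Bbbk$, with exponents in lexicographically ordered $\mathbb Q^n$. This field is algebraically closed [13], so the embedding extends to $\bar K$. Under it, $V$ becomes $\sum\lambda_j\vartheta_j$, where $\vartheta_j=z_j\,\partial/\partial z_j$.

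Write $g_l=\kappa_lz^{\alpha_l}(1+\rho_l)$ with $\rho_l$ of positive order. Put $\mu=\sum\gamma_l\alpha_l\in\mathbb C^n$ and $\Phi=\sum\gamma_l\log(1+\rho_l)-w$. Then
$$\omega(V)=\mu\cdot\lambda+V\Phi.$$
The series $V\Phi$ has no $z^0$ term. Hence $\mu\cdot\lambda\in\mathbb C$ and $V\Phi=0$. By Lemma 4(a), $\mu=0$ and $\Phi\in\Bbbk$. Consequently $\omega(\vartheta_j)=\mu_j+\vartheta_j\Phi=0$ for all $j$. Each $\partial_j$ kills $\epsilon$, and hence $\theta$, so it is a linear combination of the $\vartheta_l$. Therefore $\omega(\partial_j)=0$. ∎

*Theorem 2 proof.* (a) Let $Y$ be the variety over $\bar F$ with generic point $(u(t),s(t))$. By hypothesis, $d=\dim Y<2n$. The function field of $Y^k$ is a differential field in which each of the $k$ projections solves (2). Their polynomial relations over $\mathbb C$ define an irreducible variety $Z_k\subset X^k$. It is invariant for the network made of $k$ disjoint copies of (2), which again satisfies Assumption 1.

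The variety $Y$ is defined over a field of some finite transcendence degree $d_0$ over $\mathbb C$. Hence $\dim Z_k\le kd+d_0<2nk$ for large $k$. By Theorem 1, every solution in $Z_k$ has a constant neuron or twins. So $Z_k$ is covered by the finitely many hypersurfaces
$$D_jv_j=0,\qquad s_i=s_j,\qquad s_i+s_j=1\qquad(i\ne j), \tag{9}$$
and lies in one of them. By Assumption 2, its equation involves two different copies. A function on $Y^k$ that factors through two different projections belongs to $\bar F$. Hence some $s_i\in\bar F$.

Now let $s_i\in\bar F$ and $w_{ij}\ne0$. Start a solution at a point of $Z_2$ that lies only on those hypersurfaces (9) which contain $Z_2$. This solution has no constant neurons and no twins within a copy, while the two copies of $i$ are twins.

Apply Lemma 3 to the doubled network. The rows of $WS$ belonging to the two copies of $i$ agree up to sign. Consider the column of the class containing the first copy of $j$. The first row has the entry $\pm w_{ij}\neq0$ there, so the second row has a nonzero entry too. This class must therefore contain a neuron of the second copy. The resulting relation holds on all of $Z_2$, and so $s_j\in\bar F$.

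Thus all ancestors of $i$ have activities algebraic over $F$. So are their potentials, since $a_lu_l=(Ws)_l-\dot s_l/D_l$.

(b) Let $\phi$ be a list (3) containing $H$. Let $\mathcal R$ be the ring of germs generated by the variables, $\phi$, $e^\phi$ and the inverse of the Jacobian. It is closed under partial derivatives. Evaluating along $(x(t),f(t))$ maps $\mathcal R$ into the signal field $K'=K(\phi,e^\phi)$.

Extend $\partial_j$ by Lemma 5 and apply it to (3). Since the Jacobian is invertible, evaluation carries $\partial/\partial x_j$ to $\partial_j$. If $H$ evaluates to zero, so do all its partial derivatives with respect to $x$. Taylor's formula completes the proof. ∎

*Theorem 3 proof.* By Theorem 2(a) and Assumption 3, over any signal field the solution is either free or entirely algebraic. In particular, freeness survives every extension of signal fields of transcendence degree less than $2n$. This covers stages of type 2.

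For type 1, take a list (3) containing $H$ and the components of $G$. Then $F'=F(\zeta,\phi,e^\phi)$ is a signal field containing $\eta$. Extend the $\partial_j$ to $F'(u,s)$ by Lemma 5. Since $\dim\zeta<n$, a nontrivial linear combination $\delta$ of them kills $\zeta$. By (3) it kills $\phi$, hence $F'$, and hence every element algebraic over $F'$. But $\delta x\ne0$. So the solution is not algebraic over $F'$, and is therefore free.

For type 3, we may make the equation homogeneous by raising its order. Let $\mathcal P$ be generated over $F$ by a fundamental system of solutions and their derivatives. This is a Picard–Vessiot extension. Its Galois group is a linear algebraic group with fixed field $F$, and $\operatorname{trdeg}(\mathcal P/\mathcal P^\Gamma)=\dim\Gamma$ for each closed subgroup $\Gamma$ [16, Chapter 1].

Suppose the solution is algebraic over $\mathcal P$. For each connected one-dimensional $\Gamma$, it is then algebraic over $\mathcal P^\Gamma$, because $1<2n$. The coefficients of the minimal polynomial of $x_1$ over $\mathcal P$ are therefore algebraic over $\mathcal P^\Gamma$, and so are fixed by $\Gamma$. Such subgroups generate the identity component of the Galois group. Hence these coefficients, and with them $x_1$, are algebraic over $F$. This contradicts freeness.

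Finally, the solution is free over $\mathbb C$ by Theorem 1. If $y=h(x(t))$ lies in a field over which the solution is free, then Theorem 2(b), applied to $h(x)-y$, shows that $h$ is constant. ∎

*Theorem 4 proof.* As just shown, the solution is not free over the last field of the cascade. By Theorem 3, it is not free over $F=\mathbb C(\hat x,\sigma(\hat x))$. Every $s_j$ is then algebraic over $F$.

Place the two networks side by side; the resulting network satisfies Assumption 1. If reference neuron $j$ had no twin in the tracking network, Theorem 1 would make $s_j$ transcendental over $F$. So every reference neuron has a twin there. By Assumption 2 these twins are distinct, and $m\ge n$.

If $m=n$, then $\hat x=\Pi x$. Substitute this into the tracking equation, using that $\sigma-\frac12$ is odd. Comparing the coefficients of the linearly independent functions $1$, $x_j$ and $\sigma(x_j)-\frac12$ gives (4). The last assertion is Theorem 2(b) for $h-\hat h\circ\Pi$ and $F=\mathbb C$. ∎

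*Corollary proof.* By continuous dependence on parameters, every limit point of the estimates has zero error on $[0,T]$. It therefore satisfies (4), and compactness gives the claim. ∎
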